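# Learning a set of directions with any smooth gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a learner summarizes a stream of $T$ unit vectors $x$ by $k$ orthogonal directions, and earns $g(u^\top x)$ for each of its directions $u$. Koolen, Nie and Warmuth proved a dimension-free regret bound of order $\sqrt{kT}$ for a quadratic $g$. We prove this rate for every $g$ with a Hölder continuous second derivative, even when $g$ changes adversarially. The smoothness exponent two is the exact threshold. A bounded second derivative does not suffice, and for smoothness $1<s<2$ the minimax regret has order $k^{(3-s)/2}\sqrt T$. Our algorithm is not efficient, and we show that unless NP = RP this is unavoidable for every polynomial gain of degree above two.

## 1. Introduction

A *direction* is a unit vector in $\mathbb R^n$, and a *set* is a matrix $U=[u_1,\dots,u_k]$ with orthonormal columns. In trial $t$ the learner draws a set from a distribution $P_t$. Nature then reveals a direction $x_t$ and a function $g_t:[-1,1]\to\mathbb R$, and the set $U$ earns

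$$f_t(U)=\sum_{i=1}^k g_t(u_i^\top x_t).\tag{1.1}$$

Writing $Pf$ for the expectation of $f$ under $P$, the *regret* is

$$\max_U\sum_{t=1}^T f_t(U)-\sum_{t=1}^T P_tf_t .$$

Koolen, Nie and Warmuth (2013, Theorem 3.1) treat $g_t(z)=(z+c)^2$ and bound the regret by $\sqrt{2(4c^2+1)(2-k/n)kT}$. Their proof needs the gain to be linear in the first two moments of the set. They ask what makes the method work in general, and whether it extends to polynomial kernels of higher degree. Non-quadratic gains of the form (1.1) are also the usual objectives of independent component analysis (Hyvärinen, 1999).

We show that the rate $\sqrt{kT}$ comes from smoothness alone. Fix $1<s\le3$ and put $r=\lceil s\rceil-1$. Let $\mathcal G_s$ consist of the functions $g$ with

$$|g^{(j)}(0)|\le1\quad(1\le j\le r),\qquad |g^{(r)}(y)-g^{(r)}(z)|\le|y-z|^{s-r}.\tag{1.2}$$

Smoother gains belong to $\mathcal G_3$ after scaling. Instances shorter than one are covered too, since their length can be absorbed into $g_t$. When nature picks its gains from $\mathcal G_s$, we obtain the following for all $n\ge k$ and $T\ge k\ln(3k)$, with constants that depend only on $s$.

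| Smoothness | Minimax regret |
|---|---|
| $s>2$ | $\Theta(\sqrt{kT})$ |
| $s=2$ | $\Omega(\sqrt{kT\ln(3k)})$ and $O(\sqrt{kT}\,\ln(3k))$ |
| $1<s<2$ | $\Theta(k^{(3-s)/2}\sqrt T)$ |

- The rate of the quadratic gain holds for $\mathcal G_s$ if and only if $s>2$. We leave open the exact power of the logarithm at $s=2$.
- The upper bounds hold for every $T$, and none contains a logarithm of $T$ or $n$.
- The polynomial running time of the quadratic case does not extend. Unless NP = RP, no efficient learner has regret $\mathrm{poly}(n)T^{1-\delta}$ for any polynomial gain of degree at least three.

Why should $k$ directions cost only $\sqrt k$ times as much as one? Orthogonality gives $\sum_i(u_i^\top x)^2\le1$, so few directions respond strongly to any one instance. We can therefore add many directions together, with random coefficients, and seldom mix two strong responses. We merge the directions in groups of doubling size until a single vector of length about $\sqrt k$ remains. The error of each merge gets its own entropic regularizer. For $s>2$ the costs of these errors form a geometric series.

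### Related work

Later work on the quadratic gain has concentrated on online PCA, the case $c=0$. Nie et al. (2016) determined its minimax regret up to constants, and Buzaglo et al. (2026) come within logarithmic factors using linear memory.

We know of two earlier routes to other gains. The first uses kernels, as suggested by Koolen et al. (2013); see also Pacchiano et al. (2019). The tensor $\sum_iu_i^{\otimes d}$ has norm $\sqrt k$, so Gradient Descent in feature space has regret $\sqrt{kT}\sum_{d\ge1}|c_d|$ for $g(z)=\sum_dc_dz^d$. This needs an absolutely convergent power series, which excludes gains such as $\ln\cosh(2z)$ and $\max(z,0)^3$. Vardi et al. (2022) use the same kind of assumption for width-independent batch bounds on networks of bounded spectral norm.

The second route treats each direction separately. For Lipschitz gains, the contraction inequality of Rakhlin et al. (2015) gives $O(k\sqrt T\ln^{3/2}T)$, and the chaining bounds of Block et al. (2021) improve this to $O(k\sqrt T\ln T)$. That is the best earlier bound we know for $\mathcal G_s$. For $s>2$ we improve it by a factor $\sqrt k\ln T$.

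Several of our tools are borrowed. The algorithm is Follow the Regularized Leader. Measuring a vector by the relative entropy of its Gaussian perturbation comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). Daniely and Granot (2019) bound the complexity of networks through unbiased estimators. Random merging and telescoping over sampling rates are streaming techniques (Charikar et al., 2002; Indyk and Woodruff, 2005; Braverman and Ostrovsky, 2010). Lemma 4.1 combines the Littlewood–Paley decomposition with deconvolution kernels (Stefanski and Carroll, 1990). The new step is the decomposition of Section 4, which combines these tools into one regularizer with the optimal dependence on $k$.

### Outline

Section 2 defines the price of a class of gains and bounds it in two basic cases. Section 3 turns prices into regret bounds and states the limits on regret and running time. Section 4 contains the main argument, and Section 5 lists open problems. The negative results are proved in the appendices.

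## 2. The price of a class of gains

Let $\mathcal P$ be the space of distributions on sets. It is compact in the weak topology. We say that a class $\mathcal F$ of continuous functions of $U$ has *price at most $C$* if there is a lower semicontinuous $\Psi:\mathcal P\to[0,C/2]$ such that

$$(1-\lambda)\Psi(P)+\lambda\Psi(Q)-\Psi\big((1-\lambda)P+\lambda Q\big)\ \ge\ \frac{\lambda(1-\lambda)}{2C}(Pf-Qf)^2\tag{2.1}$$

for all $P,Q\in\mathcal P$, $f\in\mathcal F$ and $\lambda\in[0,1]$. We write $\lesssim$ for inequality up to a factor that depends only on $s$.

**Theorem 2.1** *The class of functions $U\mapsto\sum_ig(u_i^\top x)$, with $g\in\mathcal G_s$ and $\|x\|=1$, has price $\lesssim\Lambda_s(k)$, where*

$$\Lambda_s(k)=\begin{cases}\sqrt k&2<s\le 3,\\ \sqrt k\,\ln(3k)&s=2,\\ k^{(3-s)/2}&1<s<2.\end{cases}$$

The proof is in Section 4. It splits the gain into pieces that the next three lemmas can handle.

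**Lemma 2.2** *Adding constants to the functions of a class does not change its price. Multiplying them by numbers in $[-A,A]$ multiplies the price by at most $A$. If $\mathcal F_m$ has price at most $C_m$ and $C=\sum_mC_m<\infty$, then the uniformly convergent sums $\sum_mf_m$ with $f_m\in\mathcal F_m$ have price at most $C$.*

**Proof** For the first two claims use $\Psi$ and $A\Psi$. For the last use $\sum_m\Psi_m$. With $\Delta_m=Pf_m-Qf_m$, Cauchy–Schwarz gives $\sum_m\Delta_m^2/C_m\ge(\sum_m\Delta_m)^2/C$. ■

**Lemma 2.3** *As $x$ ranges over directions, the functions $\sum_iu_i^\top x$ have price at most $\sqrt k$, and the functions $\sum_i(u_i^\top x)^2$ have price at most $\sqrt{k(1-k/n)}$.*

**Proof** Up to additive constants, both have the form $\langle\phi(U),a\rangle$ with $\|a\|=1$. The feature maps are $\sum_iu_i$ and $\sum_iu_iu_i^\top-\frac knI$, and their Euclidean norms $\rho$ are the stated numbers. Take $\Psi(P)=\|P\phi\|^2/(2\rho)$. If $\rho=0$, the function is constant and needs no regularizer. ■

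The third lemma covers any gain that can be estimated without bias from a noisy copy of a short vector.

**Lemma 2.4** *Let $\theta$ be a random variable with finitely many values. Let $v(\theta,U)\in\mathbb R^d$ be continuous in $U$, with $\mathbb E\|v(\theta,U)\|^2\le\rho^2$ for all $U$. Let $G\sim N(0,I_d)$ be independent of $\theta$, and fix $\tau,\sigma>0$. Consider all functions*

$$f(U)=\mathbb E\,a\big(v(\theta,U)+\tau G\big),$$

*where $a$ is continuous, grows at most polynomially, and satisfies $\mathbb E\,a(v(\theta,U)+\tau G)^2\le\sigma^2$ for all $U$. This class has price at most $\rho\sigma/\tau$.*

**Proof** Let $q_{\theta,P}$ be the density of $v(\theta,U)+\tau G$ given $\theta$, when $U\sim P$. Define

$$R(P)=\mathbb E_\theta\,\mathrm{KL}\big(q_{\theta,P}\,\|\,N(0,\tau^2I)\big).$$

This is nonnegative and lower semicontinuous. Since $\mathrm{KL}(N(v,\tau^2I)\|N(0,\tau^2I))=\|v\|^2/(2\tau^2)$, convexity gives $R\le\rho^2/(2\tau^2)$.

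Fix $P,Q$, and put $\delta=q_{\theta,Q}-q_{\theta,P}$ and $q_\mu=q_{\theta,P}+\mu\delta$. Pointwise, the second derivative in $\mu$ of the relative entropy integrand is $\delta^2/q_\mu$. By Taylor's formula and Tonelli's theorem, the left side of (2.1) for $R$ equals

$$\int_0^1\min(\lambda,\mu)\big(1-\max(\lambda,\mu)\big)\Big(\mathbb E_\theta\int\frac{\delta^2}{q_\mu}\Big)\,d\mu .$$

The weight in front integrates to $\lambda(1-\lambda)/2$. For every $\mu$, Cauchy–Schwarz gives

$$(Qf-Pf)^2=\Big(\mathbb E_\theta\int a\,\delta\Big)^2\le\Big(\mathbb E_\theta\int a^2q_\mu\Big)\Big(\mathbb E_\theta\int\frac{\delta^2}{q_\mu}\Big)\le\sigma^2\,\mathbb E_\theta\int\frac{\delta^2}{q_\mu}.$$

With $C=\rho\sigma/\tau$, the function $\Psi=\sigma^2R/C$ therefore satisfies (2.1) and is at most $C/2$. ■

Note that $\Psi$ does not depend on $a$. The estimator may therefore depend on the instance and on the gain function, which the learner does not know in advance.

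## 3. Online algorithm

Let $\Psi$ be the regularizer of Theorem 2.1. It is a weighted sum of the squared norms and relative entropies above.

> At trial $t=1,\dots,T$:
> 1. The learner finds $P_t\in\mathcal P$ maximizing $O_t(P)=\sum_{j<t}Pf_j-\sqrt T\,\Psi(P)$.
> 2. The learner plays a set drawn from $P_t$.
> 3. Nature reveals $x_t$ and $g_t$, and the learner's expected gain is $P_tf_t$.

A maximizer exists because $O_t$ is upper semicontinuous and $\mathcal P$ is compact.

### 3.1. The regret bound

**Theorem 3.1** *For all $n\ge k$, all $T$, and every sequence of directions $x_t$ and gains $g_t\in\mathcal G_s$, the regret is $\lesssim\Lambda_s(k)\sqrt T$.*

*More precisely, let $2<s\le3$. Suppose that $|g_t'(0)|\le A$, that $|g_t''(0)|\le2B$, and that $g_t''$ is $(s-2)$-Hölder with constant $L$. With the regularizer weighted accordingly, the regret is at most*

$$\Big(A+B\sqrt{1-k/n}+C_sL\Big)\sqrt{kT},\tag{3.1}$$

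*where $C_s$ depends only on $s$.*

**Proof** We show that price $C$ implies regret at most $C\sqrt T$. Let $\Phi_t=\max_PO_t(P)$. Apply (2.1) to $P_t$ and any $Q$, use the optimality of $P_t$, divide by $\lambda$ and let $\lambda\to0$. This gives

$$O_t(Q)\le\Phi_t-\frac{\sqrt T}{2C}(Qf_t-P_tf_t)^2 .$$

Adding $Qf_t$ and maximizing over $Q$ yields

$$\Phi_{t+1}\le\Phi_t+P_tf_t+\max_{\Delta\in\mathbb R}\Big(\Delta-\frac{\sqrt T}{2C}\Delta^2\Big)=\Phi_t+P_tf_t+\frac C{2\sqrt T}.$$

Now sum over $t$, using $\Phi_1\le0$ and $\Phi_{T+1}\ge\max_U\sum_tf_t(U)-C\sqrt T/2$. The first claim follows from Theorem 2.1, and (3.1) follows from the refined price (4.7) obtained in its proof. ■

For the gain $(z+c)^2$, the bound (3.1) reads $(2|c|+\sqrt{1-k/n})\sqrt{kT}$. By Cauchy–Schwarz this is at most $\sqrt{(4c^2+1)(2-k/n)kT}$, so the theorem contains the regret bound of Koolen et al. (2013).

### 3.2. Limits on regret and running time

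Appendix A shows that Theorem 3.1 is tight for $s\ne2$, and that the rate $\sqrt{kT}$ fails at $s=2$.

**Theorem 3.2** *Let $n\ge k$ and $T\ge k\ln(3k)$. The minimax regret for $\mathcal G_s$ is $\gtrsim\Lambda_s(k)\sqrt T$ when $s\ne2$, and $\gtrsim\sqrt{kT\ln(3k)}$ when $s=2$.*

Step 1 of the algorithm optimizes over all distributions on sets. Appendix B shows that no polynomial-time substitute should be expected.

**Theorem 3.3** *Fix $k\ge1$, $\delta>0$, $\ell\ge3$ and a gain $g\in C^\ell[-1,1]$ with $g^{(\ell)}(0)\ne0$. Suppose a randomized polynomial-time learner has expected regret at most $\mathrm{poly}(n)T^{1-\delta}$ whenever all $g_t=g$. Then NP = RP.*

## 4. The decomposition

We now prove Theorem 2.1. Lemmas 2.2 and 2.3 take care of the Taylor polynomial of degree $r$ at zero. Until the last step we therefore assume

$$g(0)=\dots=g^{(r)}(0)=0.$$

Extend $g$ to $\mathbb R$ by keeping $g^{(r)}$ constant on each side of $[-1,1]$. This preserves the Hölder condition in (1.2).

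We first write the gain as a telescoping sum over group sizes. Lemma 4.1 then supplies unbiased estimators for the terms, Lemma 4.2 bounds the second moment of the main one, and Lemma 4.3 gives the price of each term.

### 4.1. Merging directions at random

Let $\xi$ equal $1$ with probability $1/3$ and $-1/2$ with probability $2/3$. It has mean zero. We make it asymmetric because a random sign would erase the odd part of the gain. Define

$$h(z)=3\sum_{j\ge0}(-2)^j\,g\big((-\tfrac12)^jz\big).$$

The $r$-th derivative of the $j$-th summand has Hölder constant at most $2^{j(1-s)}$, and the summand vanishes at zero together with its first $r$ derivatives. Since $s>1$, the series and these derivatives converge locally uniformly, and

$$|h^{(r)}(y)-h^{(r)}(z)|\lesssim|y-z|^{s-r},\qquad|h^{(j)}(z)|\lesssim|z|^{s-j}\quad(0\le j\le r).\tag{4.1}$$

In $\frac13h(z)+\frac23h(-z/2)$ all terms but the first cancel, so $\mathbb E\,h(\xi z)=g(z)$.

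Let $K$ be the power of two with $k\le K<2k$, and put $u_i=0$ for $k<i\le K$. Write $z_i=u_i^\top x$, so that $\sum_iz_i^2\le1$. Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi$. For $p\in\{1/K,2/K,4/K,\dots,1\}$, let $S$ be an independent uniformly random subset of $\{1,\dots,K\}$ of size $pK$. Define

$$v=\sum_{i\in S}\xi_iu_i,\qquad y=v^\top x,\qquad F_p(U)=\frac1p\,\mathbb E\,h(y).$$

For $p=1/K$ the subset is a singleton and $F_p$ is the gain itself. Hence

$$\sum_{i=1}^kg(u_i^\top x)=F_1(U)+\sum_{p\le1/2}\big(F_p(U)-F_{2p}(U)\big).\tag{4.2}$$

For $p\le1/2$, draw a uniformly random pair $S,S'$ of disjoint subsets of size $pK$, and define $v',y'$ from $S'$. The union is a uniformly random subset of size $2pK$. Therefore

$$F_p-F_{2p}=\frac1{2p}\,\mathbb E\big[h(y)+h(y')-h(y+y')\big].\tag{4.3}$$

Put $w=\sum_{i\in S}z_i^2$ and $w'=\sum_{i\in S'}z_i^2$. For $i\ne j$, the probability that $i\in S$ and $j\in S'$ is $p^2K/(K-1)\le2p^2$. Since $\mathbb E\xi^2=1/2$, we have for every $U$ and $x$

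$$w,w'\le1,\qquad\mathbb Ew=\mathbb Ew'\le p,\qquad\mathbb E\,ww'\le2p^2,\qquad\mathbb E\|(v,v')\|^2\le pk.\tag{4.4}$$

### 4.2. Undoing Gaussian noise

To apply Lemma 2.4 we must recover $h$, in expectation, from noisy arguments. Let $\zeta,\zeta'$ be standard normal variables, independent of each other and of everything else.

**Lemma 4.1** *Let $\tau>0$ and $\tau_m=2^{-m}\tau$. There are continuous functions $a_0,a_1,\dots$ such that*

$$h(y)=\sum_{m\ge0}\mathbb E\,a_m(y+\tau_m\zeta)\quad\text{uniformly in }y\in\mathbb R,$$

*with $|a_0(y)-h(y)|\lesssim\tau^s(1+|y|/\tau)$ and $|a_m(y)|\lesssim\tau_m^s$ for $m\ge1$.*

**Proof** Fix a smooth, even, compactly supported function $\chi$ that equals one near zero. Let $\varphi,\psi,\kappa$ be the real Schwartz functions with Fourier transforms

$$\chi(\omega),\qquad\chi(\omega)e^{\omega^2/2},\qquad\big(\chi(\omega)-\chi(2\omega)\big)e^{\omega^2/2}.$$

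Their moments of orders $0,1,2$ are $(1,0,0)$, $(1,0,-1)$ and $(0,0,0)$, respectively. Write $\varphi_\tau h(y)=\int h(y-\tau t)\varphi(t)\,dt$, and likewise for the other two kernels. Set $a_0=\psi_\tau h$, and $a_m=\kappa_{\tau_m}h$ for $m\ge1$.

Gaussian smoothing cancels the factor $e^{\omega^2/2}$. Thus term $0$ of the series is $\varphi_\tau h$, and term $m\ge1$ is $\varphi_{\tau_m}h-\varphi_{\tau_{m-1}}h$. The partial sums are $\varphi_{\tau_m}h$. By (4.1),

$$\Big|h(y-\tau t)-\sum_{j\le r}h^{(j)}(y)\frac{(-\tau t)^j}{j!}\Big|\lesssim\tau^s|t|^s$$

for every $\tau>0$. Integrating against the kernels gives $|\varphi_{\tau_m}h-h|\lesssim\tau_m^s$ and $|a_m|\lesssim\tau_m^s$ for $m\ge1$. It also shows that $a_0-h$ is $O(\tau^s)$, apart from a term $-\tau^2h''(y)/2$ when $r=2$. That term has size $\lesssim\tau^2|y|^{s-2}\le\tau^s(1+|y|/\tau)$. ■

### 4.3. Choosing the noise level $\tau$

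For the term (4.3) we take

$$\tau=p^{1/\max(s,2)},\qquad Y=y+\tau\zeta,\qquad Y'=y'+\tau\zeta'.$$

In particular $p\le\tau^2$. Given $S$ and $S'$, the variables $Y$ and $Y'$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxies $w+\tau^2$ and $w'+\tau^2$. So

$$\mathbb E\big[|Y|^q\mid S,S'\big]\lesssim(w+\tau^2)^{q/2}\qquad(0<q\le6),\tag{4.5}$$

and similarly for $Y'$. Conditional independence also gives

$$\mathbb E\big[h'(Y)Y'+h'(Y')Y\big]=0.\tag{4.6}$$

We may therefore add these two terms to an estimator without biasing it. They cancel the first-order effect of merging a weak response into a strong one.

**Lemma 4.2** *The variable $H=h(Y)+h(Y')-h(Y+Y')+h'(Y)Y'+h'(Y')Y$ satisfies $\mathbb EH^2\lesssim\tau^{2s}$.*

**Proof** Let $\alpha=\min(|Y|,|Y'|)$ and $\beta=\max(|Y|,|Y'|)$. We first show $|H|\lesssim\alpha^{s-1}\beta$. By symmetry assume $|Y'|=\alpha$. By (4.1), the Taylor remainder $|h(Y+Y')-h(Y)-h'(Y)Y'|$ is $\lesssim\alpha^s$ when $s\le2$, and $\lesssim\alpha^2\beta^{s-2}$ when $2<s\le3$. Also $|h(Y')|\lesssim\alpha^s$ and $|h'(Y')Y|\lesssim\alpha^{s-1}\beta$. Each of these bounds is at most $\alpha^{s-1}\beta$.

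Suppose $s\le2$. By (4.4) and (4.5),

$$\mathbb E\beta^2\lesssim\tau^2,\qquad\mathbb E\,\alpha^2\beta^2\lesssim\mathbb E(w+\tau^2)(w'+\tau^2)\lesssim\tau^4.$$

Hölder's inequality gives

$$\mathbb E\,\alpha^{2s-2}\beta^2\le(\mathbb E\,\alpha^2\beta^2)^{s-1}(\mathbb E\beta^2)^{2-s}\lesssim\tau^{2s}.$$

Suppose $s>2$. Then $\alpha^{2s-2}\beta^2\le|Y|^s|Y'|^s$, and $w^{s/2}\le w$. Using (4.5), (4.4) and $p=\tau^s$,

$$\mathbb E|Y|^s|Y'|^s\lesssim\mathbb E(w+\tau^s)(w'+\tau^s)\le2p^2+2p\tau^s+\tau^{2s}=5\tau^{2s}.\qquad■$$

**Lemma 4.3** *As $g$ and $x$ vary, the functions $F_p-F_{2p}$ have price $\lesssim\sqrt{k/p}\;\tau^{s-1}$, and the functions $F_1$ have price $\lesssim\sqrt k$.*

**Proof** Apply Lemma 4.1 at level $\tau$ to get functions $a_m$, and at level $\sqrt2\,\tau$ to get functions $b_m$. Put $Y_m=y+\tau_m\zeta$ and $Y_m'=y'+\tau_m\zeta'$, and define

$$A_m=a_m(Y_m)+a_m(Y_m')-b_m(Y_m+Y_m').$$

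By (4.3), $2p(F_p-F_{2p})=\sum_m\mathbb EA_m$, uniformly in $U$.

Since $\|x\|=1$, the pair $(Y_m,Y_m')$ can be obtained from $(v,v')+\tau_mG\in\mathbb R^{2n}$ by taking the inner product of each half with $x$. So Lemma 2.4 applies with $\theta=(S,S',\xi_1,\dots,\xi_K)$ and $\rho=\sqrt{pk}$. The vector $(v,v')$ depends on neither $x$ nor $g$.

For $m\ge1$ we have $|A_m|\lesssim\tau_m^s$. The functions $\mathbb EA_m$ thus have price $\lesssim\sqrt{pk}\,\tau_m^{s-1}$.

For $m=0$ use the estimator $\tilde A=A_0+h'(Y)Y'+h'(Y')Y$, which has mean $\mathbb EA_0$ by (4.6). Lemma 4.1 gives

$$|\tilde A-H|\lesssim\tau^s\big(1+(|Y|+|Y'|)/\tau\big).$$

Since $\mathbb EY^2=\mathbb EY'^2\lesssim\tau^2$, Lemma 4.2 yields $\mathbb E\tilde A^2\lesssim\tau^{2s}$ for every $U$. So the functions $\mathbb EA_0$ have price $\lesssim\sqrt{pk}\,\tau^{s-1}$. Because $s>1$, these prices sum over $m$ to $\lesssim\sqrt{pk}\,\tau^{s-1}$. Dividing by $2p$ and using Lemma 2.2 proves the first claim.

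For $F_1=\mathbb E\,h(y)$, use Lemma 4.1 with $\tau=1$, and Lemma 2.4 with $v=\sum_i\xi_iu_i$ and $\rho=\sqrt k$. We have $|a_0(Y)|\lesssim1+|Y|^s$, which has second moment $\lesssim1$ by the sub-Gaussian bound (4.5). Term $m$ therefore has price $\lesssim\sqrt k\,2^{-m(s-1)}$ for every $m\ge0$, and we sum again. ■

**Proof of Theorem 2.1** By (4.2) and Lemmas 2.2 and 4.3, the gains with vanishing Taylor polynomial have price

$$\lesssim\sqrt k\sum_pp^{\gamma},\qquad\gamma=\begin{cases}\frac12-\frac1s&s>2,\\[2pt] \frac s2-1&s\le2,\end{cases}$$

where $p$ runs over $1,\frac12,\dots,\frac1K$. The sum is $\lesssim1$ for $s>2$, equals $1+\log_2K$ for $s=2$, and is $\lesssim k^{1-s/2}$ for $s<2$. By Lemma 2.3, restoring the Taylor polynomial adds at most $2\sqrt k$. This proves the theorem.

Under the hypotheses of (3.1), scale the linear part, the quadratic part and the remainder separately. Lemma 2.2 then bounds the price by

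$$\big(A+B\sqrt{1-k/n}+C_sL\big)\sqrt k.\tag{4.7}$$

■

## 5. Conclusion

The quadratic gain admits both regret $O(\sqrt{kT})$ and a polynomial-time algorithm. The first property extends to all gains of smoothness above two, and fails at two. The second is lost for every polynomial kernel of higher degree, unless NP = RP.

Two questions remain. At $s=2$ our bounds differ by a factor $\sqrt{\ln k}$, and we do not know which is tight. Also, the learner of Theorem 3.3 must play an actual set before it sees the instance. It would be interesting to know which smooth gains allow regret $O(\sqrt{kT})$ in polynomial time when this requirement is relaxed.

## Appendix A. Proof of the lower bounds (Theorem 3.2)

In each construction $f_t$ carries a fresh uniform sign $\epsilon_t$, so every learner has expected gain zero. It suffices to bound the expected offline gain from below. We use Khintchine's inequality: a sum of $L$ independent signs has expected absolute value at least $\sqrt{L/2}$.

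**All $s$.** This case follows Koolen et al. (2013). Take $g_t(z)=z$ and $x_t=\epsilon_te_1$. There are sets with $\sum_iu_i=\pm\sqrt k\,e_1$, so the expected offline gain is at least $\sqrt{kT/2}$. This settles $s>2$. It also settles the other cases when $k$ is bounded, so from now on $k$ is large.

**The case $1<s<2$.** We use the single odd gain $g(z)=\frac12\operatorname{sign}(z)|z|^s$, which lies in $\mathcal G_s$. Let $m=3^q$ be the largest power of three not exceeding $k$. Choose one vector $a$ from each pair $\pm a$ of nonzero vectors in $\mathbb F_3^q$, and form the row

$$\Big(\sqrt{2/m}\,\cos(2\pi\,a\cdot b/3)\Big)_{b\in\mathbb F_3^q},$$

padded with zeros to length $k$. By orthogonality of characters, these $d=(m-1)/2$ rows are orthonormal. Each has $m/3$ entries equal to $\sqrt{2/m}$ and $2m/3$ entries equal to $-\frac12\sqrt{2/m}$. The sum of $g$ along a row is therefore

$$\Gamma=\frac m6\,(2/m)^{s/2}\,(1-2^{1-s})\gtrsim k^{1-s/2}.$$

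Nature cycles through $j=1,\dots,d$ and plays $x_t=\epsilon_te_j$. Let $Z_j$ be the sum of the signs used with $e_j$. Multiply row $j$ by the sign of $Z_j$, taking $+1$ if $Z_j=0$. Complete the rows to a $k\times k$ orthogonal matrix and append $n-k$ zero rows. The resulting set has gain $\Gamma\sum_j|Z_j|$. Its expectation is $\gtrsim\Gamma\sqrt{dT}\gtrsim k^{(3-s)/2}\sqrt T$.

**The case $s=2$.** The gains $\gamma_N(z)=(1-\cos(\sqrt N z))/N$ and their negatives lie in $\mathcal G_2$. Let $\eta_M$ be a coordinate of a uniform unit vector in $\mathbb R^M$, and put $\phi_N(M)=M\,\mathbb E\gamma_N(\eta_M)$. Since $\sqrt M\eta_M$ converges in law to a standard normal,

$$\phi_N(N/2)\to\tfrac12(1-e^{-1})>0.31,\qquad\phi_N(N/4)\to\tfrac14(1-e^{-2})<0.22 .$$

Hence $\phi_N(N/2)-\phi_N(N/4)\ge0.05$ for all powers of four $N\ge N_0$, where $N_0\ge4$ is an absolute constant.

Let $m$ be the largest power of four not exceeding $k$. Nature runs one phase for each $N=m,m/4,\dots$ with $N\ge N_0$. The number $J$ of phases satisfies $\ln(3k)\lesssim J\le\ln(3k)$. Put $L=\lfloor T/(mJ)\rfloor\ge1$. At the start of phase $N$, the space $\mathbb R^m\subseteq\mathbb R^n$ has been split into orthogonal blocks of dimension $N$. Nature does the following in each block.

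1. It draws a uniformly random orthonormal basis and groups its vectors in pairs.
2. It presents each basis vector $e$ in $L$ trials, with gains $\epsilon_t\gamma_N$. Let $Z_e$ be the sum of these signs. In each pair, the vector with the larger $Z_e$ is the winner, with ties going to the first.
3. It splits the block into three *parts*. One is spanned by the $N/2$ winners, and the other two by $N/4$ losers each.
4. It splits the winners' part into two uniformly random orthogonal halves. These halves and the losers' two parts are blocks of the next phase.

Any remaining trials have zero gain. The comparator consists of a uniformly random orthonormal basis of each final block, together with $k-m$ directions orthogonal to $\mathbb R^m$.

Condition on everything up to step 3 of phase $N$, and let $e$ lie in a part of dimension $M$. Exactly $M$ directions of the comparator lie in this part, and the others are orthogonal to $e$. The later random choices make the law of these $M$ directions invariant under rotations of the part. So the conditional expectation of $\sum_i\gamma_N(u_i^\top e)$ is $\phi_N(M)$.

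A pair $e,e'$ thus contributes

$$\phi_N(N/2)\,\mathbb E\max(Z_e,Z_{e'})+\phi_N(N/4)\,\mathbb E\min(Z_e,Z_{e'})\ge0.05\cdot\tfrac12\,\mathbb E|Z_e-Z_{e'}|\gtrsim\sqrt L$$

to the comparator's expected gain. Each phase has $m/2$ pairs. The total is $\gtrsim Jm\sqrt L\gtrsim\sqrt{kT\ln(3k)}$. ■

## Appendix B. Proof of hardness (Theorem 3.3)

We transfer Nesterov's (2003) reduction for cubic forms to the online game; see also Hillar and Lim (2013). Take a graph with edge set $E\ne\emptyset$ and clique number $\omega$. Motzkin and Straus (1965) showed that the maximum of $\sum_{ij\in E}y_iy_j$ over the probability simplex is $(1-1/\omega)/2$. Consider the form of degree $\ell$

$$b_1\cdots b_{\ell-3}\sum_{ij\in E}c_{ij}a_ia_j$$

in the variables $(a,b,c)$. Maximize first over the direction of $c$, then over that of $a$, and then over the lengths. This shows that the maximum on the unit sphere is

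$$M_\omega=\ell^{-\ell/2}\sqrt{2(1-1/\omega)}\le1 .$$

Let $W$ be the sum of $k$ copies of this form on disjoint variables. Let $n$ be the number of variables, adding unused ones if needed to make $n$ large. On the unit sphere $|W|\le M_\omega$, and the value $M_\omega$ is attained at $k$ orthogonal directions.

Every monomial of $W$ is square-free, so $W$ is harmonic. For a uniform direction $X$ and any direction $u$, the Funk–Hecke and Rodrigues formulas (Müller, 1966) give

$$\mathbb E\big[g(u^\top X)W(X)\big]=\lambda W(u),\qquad\lambda=\frac{\mathbb E\,g^{(\ell)}(\eta_{n+2\ell})}{n(n+2)\cdots(n+2\ell-2)},$$

with $\eta_M$ as in Appendix A. The numerator tends to $g^{(\ell)}(0)$. For large $n$, therefore, $|\lambda|=\Omega(n^{-\ell})$ and $\lambda$ has the sign of $g^{(\ell)}(0)$.

Use rejection sampling to draw independent instances with density $1+\operatorname{sign}(\lambda)W$ relative to the uniform distribution. The expected gain of a set is a constant plus $|\lambda|\sum_iW(u_i)$. The assumed regret bound implies that the played directions $u_{t,i}$ satisfy

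$$\mathbb E\,\frac1{kT}\sum_{t,i}\big(M_\omega-W(u_{t,i})\big)\le\mathrm{poly}(n)\,T^{-\delta}.$$

Every summand is nonnegative. To decide whether $\omega\ge q$, where $2\le q\le n$, accept if some played direction has $W(u_{t,i})>(M_q+M_{q-1})/2$. This never happens when $\omega<q$. Since $M_q-M_{q-1}=\Omega(n^{-2})$, Markov's inequality shows that a polynomially large $T$ gives acceptance probability at least $2/3$ when $\omega\ge q$.

Both $g$ and $W$ are Lipschitz. Rounding the instances to rational directions, and evaluating $W$, to sufficiently small inverse polynomial error therefore preserves the gap. Hence CLIQUE is in RP. ■
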